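\documentclass[aps,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Quenched guesses can make the transition of social efficiencies discontinuous\\ in the stochastic strategy minority game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the stochastic strategy minority game, agents in the majority switch according to a guess of the excess crowd. If the guessing factors are equal, or are redrawn every day, efficiency is lost continuously when their mean passes 2. We show that this can fail if each agent keeps the same factor, because the agents sort themselves between the two choices. We take an infinite population, factors bounded away from zero and infinity, and an initial excess $r_0>0$ formed independently of the factors. For small $r_0$, two rates $\lambda$ and $c$, computed from the distribution of the factors, decide the order of the transition. If $2\lambda>c$, it is continuous. If $2\lambda<c$, it is discontinuous, and it is delayed by $r_0^{\kappa+o(1)}$ with $\kappa=1+c/(c-2\lambda)$. For the uniform guesses of Biswas \emph{et al.}, the transition is discontinuous for every $r_0>0$, and $\kappa=14$. With these guesses and a mean slightly above 2, a population of $N$ agents reaches the best possible split in $O(\log N)$ days with high probability.
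\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

In the minority game (MG)~\cite{CZ,review}, an odd number $N$ of agents choose every day between two options, and those on the less crowded side are rewarded. The population is socially efficient when the two sides are nearly equal.

Simple stochastic strategies achieve this. In the strategy of Reents \emph{et al.}~\cite{Reents}, winners stay and losers switch with a fixed probability. Dhar \emph{et al.}~\cite{Dhar} let that probability depend on the excess crowd, and obtained the best possible split in a time of order $\log\log N$. Biswas \emph{et al.}~\cite{Biswas} then allowed the agents to misjudge the excess by a factor $g$. They found a continuous transition at $g=2$, from an efficient absorbing state to a state in which the majority changes side every day. At the transition the excess decays as $1/t$. They found the same behavior, in terms of the mean factor, when each agent draws a new factor every day (annealed disorder).

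For factors that stay fixed (quenched disorder), Ref.~\cite{Biswas} reports from simulations that agents with larger factors earn less. The review~\cite{review} describes individual factors as giving a picture similar to the homogeneous one. As far as we know, the order of the quenched transition has not been examined. The closest results concern learning by scores. There, a mean learning rate of 2 marks the linear instability of a heterogeneous population~\cite{Mosetti}, and a spread in the initial scores, which the dynamics conserves, raises the critical rate~\cite{Marsili}. Recent work on absorbing transitions in the MG varies the number of choices and the decision rule~\cite{Tyagi}. In other binary choice models, quenched and annealed disorder are known to differ~\cite{JM}, and quenched disorder produces a discontinuous transition in a multistate voter model~\cite{Nowak}. Dependence on the initial state is also familiar from systems with infinitely many absorbing states~\cite{JD}.

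Here we ask whether agents who always make the same error lose efficiency in the same way as agents who make a new error every day. They need not. After an initial crowd forms, the cautious agents tend to remain in it while the others leave. This sorting damps the oscillation of the majority, and the oscillation in turn erases the sorting. The outcome depends on which of the two disappears first.

We analyze this competition for an infinite population whose factors are bounded away from zero and infinity. We first find all possible long-time states. For a small initial crowd, formed independently of the factors, we then obtain a criterion for the order of the transition that leaves out only a case of equality, together with the exponent of its shift. For the distribution used in Ref.~\cite{Biswas}, we prove that the transition is discontinuous after an initial crowd of any macroscopic size, and that the $1/t$ law at mean factor 2 is replaced by exponential decay.

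Section~\ref{sec:2} defines the model and treats its steady states and dynamics. Section~\ref{sec:3} determines the effect of the initial crowd, and Sec.~\ref{sec:4} carries the results over to finite $N$. We summarize in Sec.~\ref{sec:5}. Two calculations are placed in the appendices.

\section{Strategy of the agents with fixed guesses}\label{sec:2}

Let $N=2M+1$, and let the majority contain $M+1+\Delta$ agents. As in Ref.~\cite{Biswas}, the minority stays put, and each agent $i$ of the majority switches, independently of the others, with probability
\begin{equation}
p_i=\frac{g_i\Delta}{M+1+g_i\Delta}.
\label{rule}
\end{equation}
We call the fixed factor $g_i$ the guess of agent $i$.

Each agent has a type $\gamma$, drawn from a distribution $\mu$ with compact support in $(0,\infty)$. We write $\av{\cdot}$ for the average over $\mu$ and $a$ for the lowest point of the support. We assume that $\av{\gamma}=2$ and that $\gamma$ is not constant. The guesses are
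\begin{equation}
g=\gamma+\eps f(\gamma),\qquad \av{g}=2+\eps,
\label{family}
\end{equation}
where $f\ge0$ is bounded and measurable, and $\av{f}=1$. In Ref.~\cite{Biswas}, $g$ is uniform on $[1,1+2x]$. This corresponds to $\gamma$ uniform on $[1,3]$, $f=\gamma-1$ and $\eps=x-1$.

Label the two choices $\pm1$, and let $m_t(\gamma)\in[-1,1]$ be the mean choice of type $\gamma$ on day $t$. For $N\to\infty$, Eq.~(\ref{rule}) gives
\begin{equation}
m_{t+1}=\frac{m_t-g\,o_t}{1+g\,r_t},\qquad o_t=\av{m_t},\qquad r_t=|o_t|.
\label{map}
\end{equation}
This limit is justified in Sec.~\ref{sec:4}. The excess $r_t$ is the order parameter $\Delta/M$ of Ref.~\cite{Biswas}. If $\sigma$ is the sign of $o_t$, then Eq.~(\ref{map}) implies
\begin{equation}
1+\sigma m_{t+1}=\frac{1+\sigma m_t}{1+g r_t},\qquad
o_{t+1}=o_t\big[1-\av{g(1+\sigma m_{t+1})}\big].
\label{excess}
\end{equation}

The natural clock is the accumulated excess $\tau_t=\sum_{j<t}r_j$. We call an orbit \emph{active} if $\tau_\infty=\infty$ and \emph{frozen} otherwise. Since $|m_{t+1}-m_t|\le2gr_t$, a frozen orbit converges uniformly to a profile $m_\infty$ with $\av{m_\infty}=0$. The mean guesses on the two sides are then $g_\pm=\av{g(1\pm m_\infty)}$. We put
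\begin{equation}
\Lambda=(g_+-1)(g_--1)=(\av{g}-1)^2-\av{g\,m_\infty}^2,
\label{Lambda}
\end{equation}
and call the orbit \emph{strictly frozen} if $\Lambda<1$.

An orbit \emph{alternates} if $o_to_{t+1}<0$ for all $t$. On a frozen alternating orbit, Eq.~(\ref{excess}) gives $r_{t+2}/r_t\to\Lambda$, so that $\Lambda\le1$. Equation~(\ref{Lambda}) shows that a sorted population can be stable even when $\av{g}>2$. We have to decide whether the dynamics reaches such a state.

\subsection{Steady-state behavior}

For $\av{g}\ge2$, define $r_*\in[0,1)$ and the function $h$ by
\begin{equation}
h=\frac{g}{2+gr_*},\qquad \av{h}=1.
\label{rstar}
\end{equation}
The root $r_*$ is unique, and it is positive exactly when $\av{g}>2$.

\begin{theorem}\label{thm:steady}
Let $g$ be bounded with $\inf g>0$, and let the initial profile be arbitrary. If $\av{g}\le2$, then $r_t\to0$. If $\av{g}>2$, every active orbit converges exponentially in $L^2(\mu)$ to the cycle of period two $m=\pm r_*h$, and it remains active after sufficiently small uniform changes of $g$ and $m_0$.
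\end{theorem}

\begin{proof}
Equation~(\ref{map}) gives $\av{m_{t+1}^2/g}\le\av{m_t^2/g}-(2-\av{g})r_t^2$. This settles the case $\av{g}<2$.

Next we show that a majority which once fails to change side never changes side again. Suppose that $o_t>0$ and $o_{t+1}\ge0$, and put $k_j=\av{g(1+m_j)}$. By Eq.~(\ref{excess}), $k_{t+1}\le1$. As long as $o_j\ge0$, the same equation gives $k_{j+1}\le k_j$, and also $k_j\ge\inf g$. By induction, $0\le o_{j+1}\le(1-\inf g)o_j$ for all $j\ge t$, so the orbit is frozen. Hence every active orbit alternates.

Now let $\av{g}\ge2$. Introduce the scalar product $(y,y')=\av{yy'/h}$ and its norm. Then $\|h\|=1$ and $(h,y)=\av{y}$, so the map $y\mapsto y-2\av{y}h$ is a reflection. Suppose that $o_t=\sigma r_t$, and set $y_t=m_t-\sigma r_*h$ and $y_{t+1}=m_{t+1}+\sigma r_*h$. Using $g(1-r_*h)=2h$ in Eq.~(\ref{map}), we obtain the exact relation
\begin{equation}
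(1+gr_t)\,y_{t+1}=y_t-2\av{y_t}h,
\qquad\text{whence}\qquad
\|y_{t+1}\|\le\frac{\|y_t\|}{1+r_t\inf g}.
\label{reflect}
\end{equation}
On an active orbit this holds for all $t$, with alternating $\sigma$. Thus $y_t\to0$ and $r_t\to r_*$. The convergence is exponential if $r_*>0$.

Finally, $\sigma o_t\ge r_*-\|y_t\|$. By induction, an orbit that once has $\|y_t\|<r_*$ alternates from then on, with $r_t$ bounded below. This condition is open, because $m_t$, $r_*$ and $h$ depend continuously on $g$ and $m_0$.
\end{proof}

On the cycle, the fraction of agents with guess $g$ who are in the minority is $(1-r_*h)/2=1/(2+gr_*)$. This is an exact form for the decreasing pay-off observed in Fig.~4 of Ref.~\cite{Biswas}.

From now on we take $\eps\ge0$ and start from an unsorted crowd,
\begin{equation}
m_0(\gamma)\equiv r_0\in(0,1].
\label{start}
\end{equation}
Let $\eps_c(r_0)$ be the infimum of the values of $\eps\ge0$ for which the orbit is active. The limit $r_\infty$ equals $r_*$ for an active orbit and $0$ for a frozen one. If $0<\eps_c<\infty$, the last statement of Theorem~\ref{thm:steady} shows that the orbit at $\eps_c$ is frozen. Therefore
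\begin{equation}
r_\infty=0\quad\text{for }0\le\eps\le\eps_c,
\qquad
\limsup_{\eps\downarrow\eps_c}r_\infty=r_*(\eps_c)>0.
\label{jump}
\end{equation}
Since $r_*$ increases with $\eps$, the order parameter takes no value strictly between $0$ and $r_*(\eps_c)$. So a positive and finite shift of the transition makes it discontinuous.

\subsection{Dynamics of the sorting}

The two competing rates are
\begin{equation}
c=\frac{\av{\gamma^2}}{2},
\qquad
\lambda=\inf\left\{\frac{\av{w^2}}{\av{w^2/\gamma}}:\ w\in L^2(\mu),\ w\ne0,\ \av{w}=0\right\}.
\label{rates}
\end{equation}
On the clock $\tau$, $c$ governs the relaxation of the excess and $\lambda$ that of the sorting. Always $\lambda\ge a$. If $a$ is not an isolated point of the support, as for any distribution with a density, then $\lambda=a$, because $w$ can be supported in $[a,a+\delta]$ for any $\delta>0$.

In this subsection the orbit alternates and $0\le\eps\le1$. The letter $C$ and the constants in $O(\cdot)$ depend only on $\mu$ and $f$, and $C$ may change from line to line. Put
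\[
\sigma_t=(-1)^t,\qquad \rho_t=r_t-r_*,\qquad w_t=m_t-o_th,\qquad s_t=\av{gw_t},\qquad \theta=r_0+\eps.
\]
The number $s_t$ measures the sorting. The decomposition $y_t=\sigma_t\rho_th+w_t$ is orthogonal, so $|\rho_t|\le\|y_t\|$ and $|s_t|\le C\|y_t\|$. Averaging $g=2h+r_*gh$ gives $\eps=c_\eps r_*$, where $c_\eps=\av{gh}=c+O(\eps)$. By Eq.~(\ref{reflect}), $\|y_t\|-\|y_{t+1}\|\ge ar_t\|y_t\|/(1+a)$. Hence
\begin{equation}
\|y_t\|\le C\theta,\qquad r_t\le C\theta,\qquad \sum_tr_t\|y_t\|\le C\theta.
\label{apriori}
\end{equation}

Let $\Pi y=y-\av{y}h$ be the orthogonal projection on the functions of mean zero. On these functions define the self-adjoint operator $Lw=\Pi(gw)$, whose spectrum lies in $[a,\sup g]$. With $v=\Pi(gh)$ we have $s_t=(v,w_t)$. The components of Eq.~(\ref{reflect}) along $h$ and orthogonal to $h$ are
\begin{align}
r_{t+1}&=r_t\,(1+\sigma_ts_{t+1}-c_\eps\rho_{t+1}),\label{req}\\
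(1+r_tL)\,w_{t+1}&=w_t+\sigma_tr_t\rho_{t+1}\,v.\label{weq}
\end{align}

\subsubsection{Decay of the excess}

We first show that an orbit can stay active only by losing its sorting quickly.

\begin{lemma}\label{lem:excess}
For all $t$,
\begin{equation}
r_t+|\rho_{t+1}|\le C\,(r_0e^{-c\tau_t}+\eps).
\label{rbound}
\end{equation}
If the orbit is active, then for every $\ell\ge0$ there is an even $t$ with $\tau_t\in[\ell,\ell+3]$ and
\begin{equation}
s_t^2\le C\,(r_0e^{-c\ell}+\eps).
\label{test}
\end{equation}
\end{lemma}

\begin{proof}
By Eqs.~(\ref{req}) and (\ref{weq}), $r_{t+1}\le Cr_t$, and both $\rho$ and $s$ change by $O(r_t\|y_t\|)$ in one step. Two successive uses of Eq.~(\ref{req}) therefore give $r_{t+2}/r_t=(1-c_\eps\rho_t)^2-s_t^2+O(r_t\|y_t\|)$. Since $\rho_t^2\le(r_t+r_*)\|y_t\|$, this becomes
\begin{equation}
r_{t+2}=r_t\big[1+2\eps-2cr_t-s_t^2+O(r_t\|y_t\|+\eps\theta)\big].
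\label{landau}
\end{equation}
Let $Y_t=r_te^{c\tau_t}$. We have $\tau_{t+2}-\tau_t=2r_t+O(r_t\|y_t\|)$ and $r_t^2=O(r_t\|y_t\|+\eps\theta)$. Thus
\begin{equation}
Y_{t+2}=Y_t\big[1+O(r_t\|y_t\|)\big]+r_te^{c\tau_{t+2}}\big[2\eps+O(\eps\theta)-s_t^2\big].
\label{Y}
\end{equation}

Because $r_j\le\tau_{j+2}-\tau_j\le Cr_j$ and $r_j\le1$, sums of $r_je^{\omega\tau_j}$, over all $j$ or over even $j$, are comparable to the corresponding integrals of $e^{\omega\tau}$ when $\omega$ is bounded. We use this repeatedly.

For even $t$ put $Z_t=Y_t+\sum_{j<t,\ j\text{ even}}r_je^{c\tau_j}s_j^2$. Equation~(\ref{Y}) gives
\[
Z_{t+2}\le(1+Cr_t\|y_t\|)Z_t+C\eps r_te^{c\tau_t}.
\]
With Eq.~(\ref{apriori}) it follows that $Z_t\le C(r_0+\eps e^{c\tau_t})$. Together with $r_{t+1}\le Cr_t$, this proves Eq.~(\ref{rbound}).

On an active orbit, the intervals $[\tau_j,\tau_{j+2}]$ with $j$ even and $\tau_j\in[\ell,\ell+3]$ cover $[\ell+2,\ell+3]$. The corresponding $r_j$ therefore add up to at least $1/C$. Applying the bound on $Z_t$ at the first even $t$ with $\tau_t>\ell+3$ gives Eq.~(\ref{test}).
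\end{proof}

\subsubsection{Memory of the initial crowd}

The sorting can be expressed exactly through the history of the excess. Define
\begin{equation}
P_t(z)=\prod_{j<t}(1+zr_j),
\qquad
\Psi_t(z)=(1-r_*)r_0-z\sum_{j<t}(-1)^jr_j\rho_{j+1}P_j(z).
\label{Psi}
\end{equation}

\begin{lemma}\label{lem:memory}
There is a finite positive measure $\nu_\eps$, independent of $r_0$, such that
\begin{equation}
s_t=-\int\frac{\Psi_t(z)}{P_t(z)}\,\nu_\eps(dz).
\label{memory}
\end{equation}
It has mass at most $C$, its support lies in $[\max(a,\lambda-C\eps),\sup g]$, and $\nu_\eps\to\nu_0$ weakly as $\eps\to0$. The lowest point of the support of $\nu_0$ is $\lambda$, and $\nu_0(\{a\})=0$.
\end{lemma}

\begin{proof}
Let $u=1-h$, so that $w_0=r_0u$. From $g=2h+r_*gh$ we get $\Pi g=r_*v$, and hence $Lu=-(1-r_*)v$. Equation~(\ref{weq}) now gives, by induction,
\[
w_t=(1-r_*)^{-1}\,\Psi_t(L)P_t(L)^{-1}u.
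\]
So Eq.~(\ref{memory}) holds for the measure defined by $\int\phi\,d\nu_\eps=(1-r_*)^{-2}(u,L\phi(L)u)$. Its moments are continuous in $\eps$ and its support is bounded, which gives weak convergence.

The bottom of the spectrum of $L$ is the infimum of $\av{gw^2/h}/\av{w^2/h}$ over $\av{w}=0$. This equals $\lambda$ at $\eps=0$, and $\lambda+O(\eps)$ in general.

Let $\eps=0$. Then $h=\gamma/2$, and $L$ raises the degree of a nonconstant polynomial in $\gamma$ by one. So $h,u,Lu,L^2u,\dots$ span all polynomials, and $u$ is a cyclic vector for $L$. The support of $\nu_0$ is therefore the whole spectrum of $L$. Finally, $Lw=aw$ implies $\av{(\gamma-a)w^2/h}=0$. Then $w$ is supported at $\gamma=a$, and $\av{w}=0$ forces $w=0$. Hence $\nu_0(\{a\})=0$.
\end{proof}

\section{Effect of the initial crowd}\label{sec:3}

Lemma~\ref{lem:memory} suggests that $s_t^2$ decays like $e^{-2\lambda\tau_t}$. At $\eps=0$, Lemma~\ref{lem:excess} requires an active orbit to reach values of order $e^{-c\tau_t}$. The two are incompatible if $2\lambda<c$. To make this a proof, we must exclude cancellations in Eq.~(\ref{memory}).

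\subsection{A crowd of any size}

\begin{theorem}\label{thm:any}
Suppose that $a$ is not isolated in the support of $\mu$ and that $2a<c$, that is,
\[
a<1+\tfrac14\,\mathrm{Var}(\gamma).
\]
Then $\eps_c(r_0)>0$ for every $r_0\in(0,1]$.
\end{theorem}

\begin{proof}
Otherwise there are $\eps_n\ge0$, tending to zero, whose orbits are active. Some or all of them may equal zero. For the $n$th orbit, let $T=T_n$ be the first time at which $\tau_T\ge\min\{n,c^{-1}\ln(1/\eps_n)\}$. For $t\le T$, Eq.~(\ref{rbound}) gives $r_t+|\rho_{t+1}|\le Ce^{-c\tau_t}$. In particular $\sum_{t<T}r_t^2\le C$, and so
\[
P_t(z)\ge e^{z\tau_t}/C\qquad(0\le z\le c/2,\ t\le T).
\]
For complex $z$ we have $|P_t(z)|\le e^{|z|\tau_t}$. Equation~(\ref{Psi}) therefore gives
\begin{equation}
|\Psi_T(z)-\Psi_t(z)|\le Ce^{-c\tau_t/2}\qquad(|z|\le c/2,\ t\le T).
\label{tail}
\end{equation}

Taking $t=0$ shows that the polynomials $\Psi_{T_n}$ are uniformly bounded on this disk. By Montel's theorem, a subsequence converges locally uniformly in $|z|<c/2$ to an analytic function $\Psi$, real on the real axis. Since $\Psi(0)=r_0\ne0$, the zeros of $\Psi$ are isolated. Choose $\delta>0$ such that $\zeta=a+2\delta<c/2$ and $\Psi$ has no zero in $(a,\zeta]$. We treat the case $\Psi>0$ on this interval. In the other case, replace $\Psi$ and $\Psi_t$ by their negatives below.

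Fix $\ell\ge0$ and consider times with $\tau_t\in[\ell,\ell+3]$. These satisfy $t\le T_n$ for large $n$. For $a\le z\le\zeta$, Eq.~(\ref{tail}) gives
\[
\Psi_t(z)/P_t(z)\ge\Psi(z)e^{-z\tau_t}-Ce^{-\zeta\ell}-o(1),
\]
where $o(1)$ refers to $n\to\infty$ and is uniform in $z$ and $t$. For $\zeta\le z\le\sup g$, we use that $P_j(z)/P_t(z)$ decreases with $z$ when $j<t$. This gives
\[
\frac{|\Psi_t(z)|}{P_t(z)}\le\frac{1+C\sum_{j<t}r_je^{-c\tau_j}P_j(\zeta)}{P_t(\zeta)}\le Ce^{-\zeta\ell}.
\]
As $\lambda=a$, Lemma~\ref{lem:memory} shows that $k=\int_{(a,a+\delta)}\Psi\,d\nu_0>0$. Equation~(\ref{memory}) and weak convergence now yield, for all these times,
\[
|s_t|\ge k\,e^{-(a+\delta)(\ell+3)}-Ce^{-\zeta\ell}-o(1).
\]
By Eq.~(\ref{test}), at least one of these times has $|s_t|\le Ce^{-c\ell/2}+o(1)$. Letting $n\to\infty$, we obtain $ke^{-(a+\delta)(\ell+3)}\le Ce^{-(a+2\delta)\ell}$ for every $\ell$. This is false for large $\ell$.
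\end{proof}

The same proof shows that a single shock can stop an established oscillation. Start on the cycle, and place a randomly chosen fraction $p>0$ of the agents on the majority side. The new profile is $m_0=p+(1-p)r_*h$, for which $w_0=pu$. The only change is that $p$ replaces $r_0$ in Eq.~(\ref{Psi}). Under the hypotheses of Theorem~\ref{thm:any}, and for $\eps>0$ small enough depending on $p$, the population then becomes fully efficient.

\subsection{A small crowd}

For small $r_0$ the comparison of rates works in both directions, and it also covers discrete distributions.

\begin{theorem}\label{thm:small}
Suppose that $2\lambda\ne c$. There are $\eps_0,C>0$, depending only on $\mu$ and $f$, with the following properties.

(a) Let $2\lambda<c$, and put
\[
\kappa=1+\frac{c}{c-2\lambda}.
\]
For each $\eta>0$ and all sufficiently small $r_0$, the orbit is frozen for $0\le\eps\le r_0^{\kappa+\eta}$ and active for $Cr_0^\kappa\le\eps\le\eps_0$. Hence the transition is discontinuous, and both $\eps_c$ and the jump $r_*(\eps_c)$ equal $r_0^{\kappa+o(1)}$ as $r_0\to0$.

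(b) Let $2\lambda>c$. For all sufficiently small $r_0$, the orbit is active for $0\le\eps\le\eps_0$. Hence the transition is continuous, with $r_\infty\sim\eps/c$ as $\eps\downarrow0$. At $\eps=0$ one has $r_t\sim1/(ct)$.
\end{theorem}

The proof is given in Appendix~\ref{app:small}.

For types uniform on $[2-d,2+d]$, with $0<d<2$, we have $\lambda=2-d$ and $c=2+d^2/6$. The transition after a small crowd thus changes order at $d=4\sqrt3-6\approx0.928$. For two equally frequent types $2\pm d$, we have $\lambda=2-d^2/2$ and $c=2+d^2/2$, and the change occurs at $d=2/\sqrt3$.

After a large crowd the shift can be large. Take two equally frequent types $a$ and $4-a$, with $f=\gamma/2$ and $r_0=1$. If the two guesses are $g_1$ and $g_2$, then
\[
o_1=\frac{1-g_1g_2}{(1+g_1)(1+g_2)}.
\]
By the proof of Theorem~\ref{thm:steady}, the orbit is frozen whenever $g_1g_2\le1$, that is, whenever $\av{g}\le2/\sqrt{a(4-a)}$. This bound diverges as $a\to0$. The threshold is nevertheless finite, because for $\inf g>2$ the orbit alternates and $\Lambda\le1$ is impossible. For $a=0.1$, efficiency survives at least up to a mean guess of $3.2$, and by Eq.~(\ref{rstar}) the jump exceeds $0.19$.

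\subsection{Uniformly distributed guesses}

The distribution of Ref.~\cite{Biswas} has $d=1$, which is just inside the discontinuous range.

\begin{theorem}\label{thm:uniform}
Let $g$ be uniform on $[1,1+2x]$, let $r_0\in(0,1]$, and put $x_c(r_0)=1+\eps_c(r_0)$. Then
\[
1<x_c(r_0)\le2/\sqrt3,
\]
and the transition is discontinuous. As $r_0\to0$, $x_c(r_0)-1=r_0^{14+o(1)}$. Moreover, there is $\delta(r_0)>0$ such that for $1\le x<1+\delta(r_0)$ the orbit is strictly frozen and $r_t$ decays exponentially.
\end{theorem}

\begin{proof}
Here $\lambda=a=1$ and $c=13/6$. Theorem~\ref{thm:any} gives $x_c>1$, and Theorem~\ref{thm:small} gives $\kappa=14$.

Since $g>1$ almost everywhere, $\sigma o_{t+1}\ge0$ would imply $\av{g(1+\sigma m_{t+1})}>1$, contrary to Eq.~(\ref{excess}). So the orbit alternates. In a frozen state each side holds half of the population, so $g_\pm\ge1+x/2$, the mean guess of the lower half. As $g_++g_-=2+2x$, we get $\Lambda\ge3x^2/4$. Freezing is therefore impossible for $x>2/\sqrt3$, and Eq.~(\ref{jump}) applies.

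The last statement is proved in Appendix~\ref{app:strict}.
\end{proof}

With annealed guesses from the same distribution, the excess obeys $r_{t+1}=r_t\av{(g-1)/(1+gr_t)}$~\cite{Biswas}. This map is increasing and strictly concave, with slope $x$ at the origin. For every $x>1$ and $r_0>0$ its orbit tends to a positive value. Thus, for $1<x\le x_c(r_0)$, agents who repeat their errors become fully efficient, while agents who redraw them do not.

\section{Effect of a finite population}\label{sec:4}

We return to Eq.~(\ref{rule}). Draw the types independently from $\mu$. Draw the initial choices $\xi_i(0)=\pm1$ with mean $r_0$, independently of each other and of the types. We keep $r_0>0$ and $\eps\ge0$ fixed as $N\to\infty$. In this section, constants may depend on all the fixed parameters.

\begin{theorem}\label{thm:finite}
(a) If the orbit of Eq.~(\ref{map}) is strictly frozen, there is a constant $C$ such that, with probability tending to one, the game reaches $\Delta=0$ within $C\log N$ days.

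(b) If $\eps>0$ and the orbit is active, then for every $\eta>0$ there are $t_0$ and $C$ such that, with probability tending to one, $|\Delta(t)/M-r_*|\le2\eta$ for all $t_0\le t\le e^{N/C}$.
\end{theorem}

\begin{proof}
Let $\sigma$ be the majority side, and put $\hat o=\sigma\Delta/(M+1)=N^{-1}\sum_i\xi_i+O(1/N)$. Given the present state, the next choices are independent, with means
\begin{equation}
\frac{\xi_i-g_i\hat o}{1+g_i|\hat o|}.
\label{cond}
\end{equation}
These means are Lipschitz in $\hat o$. Induction and Chebyshev's inequality then give $N^{-1}\sum_i\phi(\gamma_i)\xi_i(t)\to\av{\phi m_t}$ in probability, for each fixed $t$ and each bounded measurable $\phi$. This justifies Eq.~(\ref{map}).

(a) Since $\Lambda<1$, there are weights $\alpha_\pm>0$ with $(g_\sigma-1)\alpha_{-\sigma}<\alpha_\sigma$ for both signs $\sigma$. Let $V=\alpha_\sigma\Delta$, where $\sigma$ is the majority side. Put $\hat g_\pm=(M+1)^{-1}\sum_{i:\,\xi_i=\pm1}g_i$. For a small $\eta>0$, call a state \emph{good} if $|\hat g_\pm-g_\pm|\le\eta$ and $\Delta\le\eta N$.

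In a good state, the number $S$ of agents who switch has mean $(g_\sigma+O(\eta))\Delta$ and variance $O(\Delta)$. If $S\le\Delta$, the new excess is $\Delta-S$ on the same side. Otherwise it is $S-\Delta-1$ on the other side. Once $\eta$ is fixed small enough, the next value $V'$ therefore satisfies
\[
\mathbb{E}V'\le q_0V+C\sqrt\Delta,\qquad q_0<1.
\]
Choose $K$ such that $\mathbb{E}V'\le(1+q_0)V/2$ for $\Delta\ge K$. For $1\le\Delta<K$, the switching probabilities are of order $1/N$. In that range, for large $N$, we have $\mathbb{P}(S=\Delta)\ge p$ and $\mathbb{E}V'\le B$, with positive constants $p$ and $B$. Define
\[
W=V+(2B/p)\,\mathbf 1_{\{\Delta>0\}}.
\]
For $1\le\Delta<K$ we get $\mathbb{E}W'\le(1-p/2)W$. For $\Delta\ge K$ we get $\mathbb{E}W'\le W-(1-q_0)V/2$, and $V/W$ is bounded below. Hence $\mathbb{E}W'\le qW$ in every good state, with $q<1$ independent of $N$.

Given a small $\delta>0$, choose $t_0$ so large that, with probability tending to one, $|\hat g_\pm-g_\pm|\le\eta/2$ and $\Delta\le\delta N$ on day $t_0$. The expected number of switches made after $t_0$, up to the exit from the good states, is at most $C(\delta N+1)$, with $C$ independent of $\delta$. An exit needs at least $\eta N/C$ switches, so it has probability at most $C\delta/\eta+o(1)$. The probability of remaining good and unabsorbed for $n$ more days is at most $CNq^n$. Take $n$ to be a large multiple of $\log N$, and let $N\to\infty$ and then $\delta\to0$.

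(b) We may assume $\eta\le r_*/2$. Up to a null set, divide the types into finitely many cells of positive measure, on each of which $g$ varies by at most $\delta$. With probability tending to one, each cell contains at least half of its expected number of agents, and the cell frequencies are within $\delta$ of their means in total variation. Condition on such types.

Let $\hat m_t$ be the step function given by the mean choice in each cell. By Eq.~(\ref{cond}) and Hoeffding's inequality, $\hat m_{t+1}$ is uniformly within $C\delta$ of the image of $\hat m_t$ under Eq.~(\ref{map}), except with conditional probability at most $e^{-N/C_\delta}$ for large $N$. With probability tending to one, this holds on all days up to $e^{N/(2C_\delta)}$, and $|\hat m_0-r_0|\le\delta$.

Put $\hat y_t=\hat m_t-(-1)^tr_*h$, and fix $t_0$ with $\|y_{t_0}\|<\eta/2$. For small $\delta$, continuity of Eq.~(\ref{map}) gives $\|\hat y_{t_0}\|\le\eta$. If $\|\hat y_t\|\le\eta$, Eq.~(\ref{reflect}) gives
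\[
\|\hat y_{t+1}\|\le\frac{\eta}{1+ar_*/2}+C\delta\le\eta,
\]
again for small $\delta$. Finally, $|\Delta(t)/M-r_*|\le\|\hat y_t\|+C\delta\le2\eta$.
\end{proof}

By Theorem~\ref{thm:uniform}, part (a) applies to the guesses of Ref.~\cite{Biswas} for every $r_0>0$, on an interval of $x$ beyond the annealed critical point.

\section{Summary and Discussions}\label{sec:5}

With quenched guesses of mean above 2, an infinite population has only two possible fates. It either freezes in a fully efficient state or approaches one explicit cycle of period two. The amplitude of this cycle grows continuously from a mean guess of 2, so a steady-state calculation suggests a continuous transition. However, a population started from a crowd may never reach the cycle.

For a small initial crowd, the sign of $c-2\lambda$ decides the matter. The factor 2 appears because the sorting helps one side and hinders the other, so that only its square survives over two days. For the uniform guesses of Ref.~\cite{Biswas}, the competing rates are $2\lambda=2$ and $c=13/6$. They are so close that the shift scales as the fourteenth power of the initial excess, which should make it hard to detect in simulations. The example with two types in Sec.~\ref{sec:3} has a shift and a jump of order one.

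Some cases are not decided here. We have not treated $2\lambda=c$. For large $r_0$, our general result is only the sufficient condition of Theorem~\ref{thm:any}. We have not excluded further frozen intervals above $\eps_c$, outside the ranges where activity was proved. Finally, Theorem~\ref{thm:finite} keeps $r_0$ fixed, so it does not cover a start by fair coin tossing, where the initial excess is of order $N^{-1/2}$.

\appendix

\section{Solution of the dynamics for a small crowd}\label{app:small}

We prove Theorem~\ref{thm:small}. Throughout, $\theta=r_0+\eps$ is small.

The orbit alternates. Indeed, if the signs have alternated up to day $t$, then Eq.~(\ref{reflect}) gives $\|m_{t+1}\|\le C\theta$, and Eq.~(\ref{excess}) gives $o_{t+1}=-o_t(1+O(\theta))$. So all the estimates of Sec.~\ref{sec:2} apply.

\subsection{Size of the sorting}

For $0\le z\le\sup g$ we have $r_{j+1}P_{j+1}(z)=r_jP_j(z)(1+O(\theta))$ and $\rho_{j+2}-\rho_{j+1}=O(\theta r_j)$. Group the alternating sum in Eq.~(\ref{Psi}) in pairs and use Eq.~(\ref{rbound}). For even $t$ this gives
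\[
|\Psi_t(z)-(1-r_*)r_0|\le C\theta\sum_{j<t}r_j\,(r_0e^{-c\tau_j}+\eps)\,P_j(z).
\]
Let $\lambda'=\min(\lambda,3c/4)-C_1\theta$, with a sufficiently large constant $C_1$. Since $r_j\le C\theta$, on the support of $\nu_\eps$ we have $P_j(z)/P_t(z)\le e^{-\lambda'(\tau_t-\tau_j)}$. Both $\lambda'$ and $c-\lambda'$ are bounded below by positive constants. Equation~(\ref{memory}) therefore gives, for even $t$,
\begin{equation}
s_t=-(1-r_*)r_0\int\frac{\nu_\eps(dz)}{P_t(z)}+O\big(\theta r_0e^{-\lambda'\tau_t}+\theta\eps\big).
\label{ssmall}
\end{equation}

\subsection{The active range}

By Eq.~(\ref{ssmall}), $s_t^2\le C(r_0^2e^{-2\lambda'\tau_t}+\theta^2\eps^2)$. For even $t$, Eq.~(\ref{Y}) then gives
\[
Y_{t+2}\ge(1-Cr_t\|y_t\|)Y_t+r_te^{c\tau_{t+2}}\big(\eps-Cr_0^2e^{-2\lambda'\tau_t}\big).
\]
By Eq.~(\ref{apriori}), every product of successive factors $1-Cr_t\|y_t\|$ lies in $[1/2,1]$. With $\omega=c-2\lambda'<c$, iteration yields
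\begin{equation}
Y_t\ge\frac{r_0}{2}+\frac{\eps}{C}\,(e^{c\tau_t}-1)-Cr_0^2\int_0^{\tau_t}e^{\omega\tau}d\tau.
\label{Ylower}
\end{equation}
A frozen orbit has $Y_t\to0$. To prove activity, it is thus enough to show that $Y_t\ge r_0/4$ for all even $t$.

First let $2\lambda>c$. Then $\omega$ is negative and bounded away from zero. The last term of Eq.~(\ref{Ylower}) is $O(r_0^2)$, and activity follows. At $\eps=0$ we have, for even $t$, $r_t\ge(r_0/4)e^{-c\tau_t}$ and hence $s_t^2=o(r_t)$. Also $\|y_t\|\to0$. Equation~(\ref{landau}) now gives $1/r_{t+2}-1/r_t\to2c$ along even $t$. As $r_{t+1}/r_t\to1$, we obtain $r_t\sim1/(ct)$. Together with $r_*=\eps/c_\eps$, this proves part (b).

Now let $2\lambda<c$, so that $\omega=c-2\lambda+O(\theta)$ lies in $(0,c)$. If $\eps\ge r_0$, the second term of Eq.~(\ref{Ylower}) dominates the third, because $r_0$ is small. If $\eps<r_0$, then after enlarging $C$,
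\[
Y_t\ge\frac{r_0}{4}+\frac{r_0+\eps e^{c\tau_t}}{C}-Cr_0^2e^{\omega\tau_t}.
\]
The weighted arithmetic-geometric mean inequality gives $r_0+\eps e^{c\tau}\ge r_0^{1-\omega/c}\eps^{\omega/c}e^{\omega\tau}$. Hence $Y_t\ge r_0/4$ as soon as $\eps\ge Cr_0^{1+c/\omega}$. In this case $1+c/\omega=\kappa+O(r_0)$, and $r_0^{O(r_0)}$ is bounded. So $\eps\ge Cr_0^\kappa$ is sufficient.

\subsection{The frozen range}

Let $2\lambda<c$ and $0\le\eps\le r_0^{\kappa+\eta}$, and suppose that the orbit is active. Define $\ell$ by $r_0e^{-c\ell}=r_0^{\kappa+\eta}$. Then
\[
r_0e^{(c-2\lambda)\ell}=r_0^{-\eta'},\qquad \eta'=\eta\,(c-2\lambda)/c>0.
\]
Since $\ell$ is a fixed multiple of $\ln(1/r_0)$, we can fix $\delta>0$ such that $e^{2\delta\ell}\le r_0^{-\min(1,\eta')/2}$.

Consider any even $t$ with $\tau_t\in[\ell,\ell+3]$. We have $\theta\le2r_0$, $\theta\ell\to0$ and $\eps\le r_0e^{-c\ell}$, so the error in Eq.~(\ref{ssmall}) is $O(r_0^2e^{-\lambda\ell})$. By Lemma~\ref{lem:memory}, $\nu_\eps((0,\lambda+\delta))$ stays bounded below as $r_0\to0$. Since $P_t(z)\le e^{z\tau_t}$, the main term has magnitude at least $2kr_0e^{-(\lambda+\delta)\ell}$, with $k>0$ independent of $r_0$. It dominates the error, because $r_0e^{\delta\ell}\to0$. Thus $|s_t|\ge kr_0e^{-(\lambda+\delta)\ell}$.

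Equation~(\ref{test}) now gives $k^2r_0e^{(c-2\lambda-2\delta)\ell}\le C$. The left side is at least $k^2r_0^{-\eta'/2}$, which is a contradiction for small $r_0$. With Eq.~(\ref{jump}) and $r_*=\eps/c_\eps$, this completes part (a).

\section{Exponential decay for uniformly distributed guesses}\label{app:strict}

We first show that, for $\av{g}=2$, every alternating orbit obeys
\begin{equation}
r_{t+2}\le\frac{r_t}{1+4r_t}.
\label{compare}
\end{equation}
By symmetry let $o_t=r>0$, and write $r_{t+1}=qr$. The function $n=1-m_{t+1}$ is nonnegative. It has $\av{n}=1+qr$ and, by Eq.~(\ref{excess}), $\av{gn}=3-q$. Jensen's inequality for the concave function $g\mapsto g/(1+gqr)$ gives
\[
\frac{r_{t+2}}{r}=q\left[\left\langle\frac{gn}{1+gqr}\right\rangle-1\right]\le\frac{q\,(2-q-qr)}{1+(4-q)qr}.
\]
Equation~(\ref{compare}) follows from the identity
\[
1+(4-q)qr-(1+4r)\,q\,(2-q-qr)=\big[1-q(1+2r)\big]^2.
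\]

Now take the setting of Theorem~\ref{thm:uniform} with $x=1$. Then $\rho_j=r_j$, and $\nu_0$ is a nonzero measure on $[1,3]$. For $z$ in this interval, Eq.~(\ref{compare}) shows that the terms $r_jr_{j+1}P_j(z)$ in Eq.~(\ref{Psi}) decrease with $j$. Their alternating sum is at most its first term, so $\Psi_t(z)\ge r_0(1-3r_1)$. By the strict form of Jensen's inequality,
\[
r_1=r_0\left[(1+r_0)\left\langle\frac{\gamma}{1+\gamma r_0}\right\rangle-1\right]<\frac{r_0}{1+2r_0}\le\frac13.
\]
The orbit is frozen by Theorem~\ref{thm:any}. Letting $t\to\infty$ in Eq.~(\ref{memory}), we find
\[
-\av{g\,m_\infty}\ge r_0(1-3r_1)\,e^{-3\tau_\infty}\,\nu_0([1,3])>0.
\]
Hence $\Lambda<1$ by Eq.~(\ref{Lambda}).

This persists for $x$ slightly above 1. All these orbits alternate. For even $t$, Eq.~(\ref{excess}) expresses $r_{t+2}/r_t$ as a function of $m_t$ and $x$, which is continuous in the uniform norm and equals $\Lambda$ at $(m_\infty,1)$. It is therefore at most some $q_1<1$ in a neighborhood of that point. For a large even $t_0$, and then for $x$ close enough to 1, the profile $m_{t_0}$ is as close to $m_\infty$ as we wish, and $r_{t_0}$ is as small as we wish. While the orbit stays in the neighborhood, its total further displacement is at most $Cr_{t_0}/(1-q_1)$. So it never leaves, $r_t$ decays exponentially, and its limit has $\Lambda\le q_1$. This completes the proof of Theorem~\ref{thm:uniform}.

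\begin{thebibliography}{99}
\bibitem{CZ} D. Challet and Y.-C. Zhang, Physica A \textbf{246}, 407 (1997).
\bibitem{review} A. Chakraborti, D. Challet, A. Chatterjee, M. Marsili, Y.-C. Zhang, and B. K. Chakrabarti, Phys. Rep. \textbf{552}, 1 (2015); arXiv:1305.2121, Sec.~II\,B\,1.
\bibitem{Reents} G. Reents, R. Metzler, and W. Kinzel, Physica A \textbf{299}, 253 (2001).
\bibitem{Dhar} D. Dhar, V. Sasidevan, and B. K. Chakrabarti, Physica A \textbf{390}, 3477 (2011).
\bibitem{Biswas} S. Biswas, A. Ghosh, A. Chatterjee, T. Naskar, and B. K. Chakrabarti, Phys. Rev. E \textbf{85}, 031104 (2012); arXiv:1110.5222.
\bibitem{Mosetti} G. Mosetti, D. Challet, and Y.-C. Zhang, \emph{Minority games with heterogeneous timescales}, arXiv:physics/0509078.
\bibitem{Marsili} M. Marsili, Physica A \textbf{299}, 93 (2001); see also M. Marsili and D. Challet, \emph{Trading behavior and excess volatility in toy markets}, arXiv:cond-mat/0004376.
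\bibitem{Tyagi} A. Tyagi, S. Biswas, and A. Chakraborti, \emph{Active-absorbing phase transitions in the parallel minority game}, arXiv:2512.22826.
\bibitem{JM} A. Jedrzejewski and J. F. F. Mendes, \emph{Unified framework for binary-choice dynamics: analysis and applications}, arXiv:2607.06803.
\bibitem{Nowak} B. Nowak and K. Sznajd-Weron, \emph{Switching from a continuous to discontinuous phase transition under the quenched disorder}, arXiv:2106.11238.
\bibitem{JD} I. Jensen and R. Dickman, Phys. Rev. E \textbf{48}, 1710 (1993).
\end{thebibliography}

\end{document}
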